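\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\GY}{\Gamma_{\Y}}
\newcommand{\GZ}{\Gamma_{\Z}}
\newcommand{\UIZ}{UI(M;\Z\backslash\Y)}
\newcommand{\UIY}{UI(M;\Y\backslash\Z)}
\newcommand{\dbar}{\bar\partial}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact Conditions for Zero Unique Information\\ in Poisson Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Partial Information Decomposition (PID) of the information that two sources $\Y$ and $\Z$ carry about a message $M$ has a closed form whenever one source has no unique information. For the multivariate Poisson system, Goswami, Merkley and Grover proved that this happens when a polynomial $D$, which records the differences between the signal-to-noise ratios of the sources, has nonnegative coefficients. We replace their sufficient condition by necessary and sufficient ones, and find that the answer undergoes a sharp transition. Measure the density of the support of $M$ on the scale $|D|$. Above density $1/\pi$, and in particular for every continuous $M$, the unique information of $\Z$ vanishes exactly when $e^{D}$ has nonnegative Taylor coefficients. Below density $1/\pi$, for nonconstant messages that exceed a fixed level, it vanishes exactly when the leading coefficient of $D$ is positive. It follows that every Poisson system has a closed-form PID for all integer-valued messages above some level. We also obtain exact conditions for two classes of Poisson systems with a vector message.
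\end{abstract}

\section{Introduction}\label{sec:intro}
Bivariate Partial Information Decomposition (PID)~\cite{wb} splits the mutual information $I(M;\Y,\Z)$ into the unique information (UI) of each source, a redundant part and a synergistic part. The measure of Bertschinger et al.~\cite{broja} has a decision-theoretic meaning, but it is defined by an optimization over couplings, which is infinite-dimensional for count data. The optimization can be skipped when one of the two UI terms is known to vanish. It is therefore useful to know exactly when this occurs.

For Gaussian systems the question is settled. One UI term always vanishes for a scalar message~\cite{barrett}, a matrix inequality decides the matter for a vector message~\cite{vs}, and the whole decomposition is now known in closed form~\cite{kolchinsky,sgp}. Less is known for counts. Goswami, Merkley and Grover~\cite{gmg} introduced the \emph{Poisson system}, in which $\Y$ and $\Z$ are multivariate Poisson given $M$ and the interactions of order $j$ have rates proportional to $M^j$. Let $D_j$ be the total signal-to-noise ratio (SNR) of order $j$ in $\Y$ minus that in $\Z$, and let $D(x)=\sum_jD_jx^j$. The main theorem of~\cite{gmg} states that
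\begin{align}\label{eq:gmg}
D_j\ge0\ \text{ for all }j\quad\Longrightarrow\quad \UIZ=0 .
\end{align}
Goswami and Merkley~\cite{gm} later gave sufficient conditions for many stable and convolution-closed families.

In this work we improve~\eqref{eq:gmg} to an equivalence in each of two regimes (Theorem~\ref{thm:main}). The regimes are distinguished by the number $N(r)$ of points of the support of $M$ in $[0,r]$. (i)~\emph{Dense messages}: if $\liminf N(r)/|D(r)|>1/\pi$, then $\UIZ=0$ if and only if all Taylor coefficients of $e^{D}$ are nonnegative. This condition is sufficient for every $M$, and it is strictly weaker than the hypothesis of~\eqref{eq:gmg}. (ii)~\emph{Sparse messages}: if the density stays below a constant smaller than $1/\pi$, and $M$ is nonconstant and exceeds a fixed level, then $\UIZ=0$ if and only if the leading coefficient of $D$ is positive. Here all but one of the inequalities in~\eqref{eq:gmg} can be dropped. Theorem~\ref{thm:vector} treats vector messages, which were left open in~\cite{gmg}.

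The closest earlier result outside the PID literature is the convolution theorem of Ehm and M\"uller~\cite{em} and Janssen~\cite{janssen} (see also~\cite{torgersen}). For natural exponential families on a common parameter set with nonempty interior, it characterizes Blackwell dominance by a convolution factorization. The sufficiency in~(i), and the necessity when the support of $M$ contains an interval, are in substance instances of that theorem, although we prove them directly. Our main contribution concerns discrete supports. We determine the density down to which the convolution criterion remains necessary, and the criterion that replaces it below that density, where the degrading channel need not come from a factorization.

The analytic tools are classical. The dense case is a uniqueness theorem of Carlson type, proved from Carleman's formula~\cite{titchmarsh}. The sparse case uses Hayman's saddle-point method~\cite{hayman} and the $\dbar$-approach to division and interpolation of H\"ormander~\cite{hgen} and Berenstein and Taylor~\cite{bt}. That $e^D$ can have nonnegative coefficients when $D$ does not was discovered by L\'evy~\cite{levy}.

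\section{Background}\label{sec:background}
\subsection{Definitions and Notations}
\textbf{Notation}: Let $\mathbb N_0=\{0,1,\dots\}$ and $[d]=\{1,\dots,d\}$. For $\y\in\mathbb N_0^d$ put $|\y|=\sum_iy_i$ and $\bu^{\y}=\prod_iu_i^{y_i}$. For a power series $f$, we write $f\succeq0$ if all its coefficients are nonnegative. Such an $f$, if entire in one variable, is nondecreasing on $[0,\infty)$ and satisfies $|f(x)|\le f(|x|)$. The complex variable $x$ is always written as $x=re^{i\theta}$ with $|\theta|\le\pi$. The closed support of the law of $M$ is denoted by $\Theta$. For scalar $M$, we let $N(r)\in\mathbb N_0\cup\{\infty\}$ be the cardinality of $\Theta\cap[0,r]$.

\textbf{Multivariate Poisson Distribution}: Fix $1\le d'\le d$. To each $S\subseteq[d]$ with $1\le|S|\le d'$ attach a Poisson variable $X_S$ of rate $\lambda_S$, all of them independent. The vector with coordinates $\sum_{S\ni i}X_S$, $i\in[d]$, has the law $\mathrm{Poisson}(d,d',(\lambda_S))$. The variables $X_S$ with $|S|=j$ are the interactions of order $j$.

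\subsection{PID Background}
Let $\Delta_P$ be the set of laws $Q$ of $(M,\Y,\Z)$ whose $(M,\Y)$ and $(M,\Z)$ marginals agree with those of the true law $P$. Following~\cite{broja}, define
\begin{align}
\UIZ=\inf_{Q\in\Delta_P}I_Q(M;\Z|\Y),
\end{align}
and symmetrically $\UIY$. When $I(M;\Y,\Z)<\infty$, the redundancy is $RI=I(M;\Z)-\UIZ$ and the synergy is $SI=I(M;\Z|\Y)-\UIZ$. Thus $\UIZ=0$ gives the closed form
\begin{align}\label{eq:closed}
RI=I(M;\Z),\qquad \UIY=I(M;\Y)-I(M;\Z),\qquad SI=I(M;\Z|\Y).
\end{align}
Our proofs decide whether $\Z$ is a degraded version of $\Y$ in the sense of Blackwell~\cite{blackwell}. They therefore apply to every PID whose UI vanishes exactly in that case (the Blackwellian PIDs of~\cite{vs}).

\section{Unique Information in the Poisson System}\label{sec:poisson}
Sec.~\ref{sec:def} recalls the model and encodes it in three entire functions. Sec.~\ref{sec:ui} contains the main theorem and its consequences.

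\subsection{Definition of the Poisson System}\label{sec:def}
Let $M\ge0$ be a scalar random variable. In the Poisson system of~\cite{gmg}, given $M=m$,
\begin{align*}
\Y\sim\mathrm{Poisson}\big(d_1,d_1',(\gamma^{\Y}_Sm^{|S|})\big),\qquad
\Z\sim\mathrm{Poisson}\big(d_2,d_2',(\gamma^{\Z}_Sm^{|S|})\big),
\end{align*}
where the SNR parameters $\gamma_S^{\Y}$ and $\gamma_S^{\Z}$ are positive. Put
\begin{gather*}
\GY(x)=\sum_S\gamma^{\Y}_Sx^{|S|},\qquad \GZ(x)=\sum_S\gamma^{\Z}_Sx^{|S|},\qquad D=\GY-\GZ,\\
F=e^{\GY}=\sum_{n\ge0}a_nx^n,\qquad G=e^{\GZ}=\sum_{k\ge0}b_kx^k,\qquad H=e^{D}=F/G .
\end{gather*}
All $a_n$ and $b_k$ are positive. If $D\ne0$, we write $q\ge1$ for its degree, so that $D_q$ is its leading coefficient. The two channels have the form
\begin{align}\label{eq:pmf}
P(\y|m)=\frac{\alpha_{\y}m^{|\y|}}{F(m)},\qquad P(\z|m)=\frac{\beta_{\z}m^{|\z|}}{G(m)},\qquad
\sum_{|\y|=n}\alpha_{\y}=a_n,\qquad\sum_{|\z|=k}\beta_{\z}=b_k,
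\end{align}
with positive constants $\alpha_{\y}$ and $\beta_{\z}$ (see Appendix~\ref{app:pmf}).

\subsection{UI in the Poisson System}\label{sec:ui}
The Markov chain $M\to\Y\to\Z$ built in~\cite{gmg} thins the interactions of each order separately, and so needs one inequality per order. We allow an arbitrary channel from $\Y$ to $\Z$, and look for it as a sequence of entire functions $H_k\succeq0$ that interpolate $H$ on $\Theta$. If $\Theta$ is dense, the only possible interpolant is $H$ itself. If $\Theta$ is sparse, we first construct interpolants whose coefficients are positive from some index on, and then repair the remaining coefficients.

The proof uses five lemmas. The first extends the link between UI and degradedness, shown for finite alphabets in~\cite[Lemma 6]{broja}, to our setting.

\begin{lemma}\label{lem:kernel}
Let $M$ take values in $[0,\infty)^{d_0}$, and let $P(\y|m)$ and $P(\z|m)$ be p.m.f.s on countable sets that are continuous in $m$. Then $\UIZ=0$ if and only if there is a stochastic matrix $K$ with
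\begin{align}\label{eq:kernel}
\sum_{\y}P(\y|m)K(\z|\y)=P(\z|m)\qquad\text{for all }\z\text{ and all }m\in\Theta .
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:kernel}.\end{proof}

Lemma~\ref{lem:series} translates~\eqref{eq:kernel} into the interpolation problem
\begin{align}\label{eq:problem}
\sum_{k\ge0}b_kx^kH_k(x)=F(x),\qquad H_k=H\ \text{ on }\Theta\ \text{ for all }k\ge0 .
\end{align}
The first identity is understood coefficient by coefficient, so it involves only finite sums.

\begin{lemma}\label{lem:series}
If entire functions $H_k\succeq0$ satisfy~\eqref{eq:problem}, then $\UIZ=0$. If $\UIZ=0$, then some entire $\phi\succeq0$ equals $H$ on $\Theta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:series}.\end{proof}

Lemma~\ref{lem:unique} handles dense supports. It assumes no regularity in the spacing of the points.

\begin{lemma}\label{lem:unique}
Let $D\neq0$ and suppose that
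\begin{align}\label{eq:dense}
\liminf_{r\to\infty}\frac{N(r)}{|D_q|r^q}>\frac1\pi .
\end{align}
If $\phi\succeq0$ is entire and $\phi=H$ on $\Theta$, then $\phi=H$ everywhere.
\end{lemma}
\begin{proof}See Appendix~\ref{app:unique}.\end{proof}

Next we need to recognize functions whose high-order coefficients are positive. Let $U$ be a real polynomial of degree $p\ge1$ with leading coefficient $U_p>0$. For $C_0,c_0>0$, let $\mathcal A(U;C_0,c_0)$ be the class of entire functions $f=\sum_nf_nx^n$ with real coefficients such that
\begin{align}\label{eq:class}
\big|f(x)-e^{U(x)}\mathbf 1\{p|\theta|\le\pi/4\}\big|\le C_0e^{U(r)-c_0r}\qquad\text{for all }x\ne0 .
\end{align}
Lemma~\ref{lem:saddle} is a version of Hayman's formula~\cite{hayman} that is uniform over this class.

\begin{lemma}\label{lem:saddle}
As $r\to\infty$, uniformly over $f\in\mathcal A(U;C_0,c_0)$ and integers $n$ with $|n-rU'(r)|\le2$,
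\begin{align}\label{eq:saddle}
f_nr^n=(1+o(1))\frac{e^{U(r)}}{\sqrt{2\pi p^2U_pr^p}} .
\end{align}
Moreover, $b_{k+1}/b_k\to0$, and there is $c>0$ such that, for all $k\ge0$ and $r\ge0$,
\begin{align}\label{eq:bk}
b_kr^k\ge c\,(1+r)^{-d_2'}G(r)\qquad\text{whenever }k\le r\GZ'(r)\le k+2 .
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:saddle}.\end{proof}

Call $\Theta\subset(0,\infty)$ \emph{$\sigma$-sparse} if $N(r)\le\sigma r^q/\pi$ for all $r>0$. For such a set,
\begin{align}\label{eq:product}
\sum_{m\in\Theta}\log\Big(1+\frac{r^{2q}}{m^{2q}}\Big)=\int_0^\infty\frac{2q\,r^{2q}N(t)}{t\,(t^{2q}+r^{2q})}\,dt\le\frac\sigma\pi\int_0^\infty\frac{2q\,r^{2q}t^{q-1}}{t^{2q}+r^{2q}}\,dt=\sigma r^q .
\end{align}
Hence the product
\begin{align}\label{eq:psi}
\psi(x)=\prod_{m\in\Theta}\Big(1-\frac{x^{2q}}{m^{2q}}\Big)
\end{align}
is entire, vanishes on $\Theta$, and satisfies $|\psi(x)|\le e^{\sigma r^q}$. For $\sigma<D_q$ this is much smaller than $H(r)$, which is the source of the constant $1/\pi$. Lemma~\ref{lem:signed} is the main step of the paper. It solves~\eqref{eq:problem} within a single class $\mathcal A$, even though $H$ need not belong to any such class.

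\begin{lemma}\label{lem:signed}
Let $q\ge2$ and $0<\sigma<D_q$. There are $C_0,c_0>0$, depending only on $\sigma,\GY,\GZ$, such that for every $\sigma$-sparse $\Theta$, problem~\eqref{eq:problem} has a solution $(\hat H_k)_{k\ge0}$ with $\hat H_k\in\mathcal A(D;C_0,c_0)$ for all $k$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:signed}.\end{proof}

We can now state the main theorem. If $D=0$, part (a) shows that both UI terms vanish, so parts (b) and (c) assume $D\ne0$.

\begin{theorem}\label{thm:main}
Let $M,\Y,\Z$ form a Poisson system as in Sec.~\ref{sec:def}.
\begin{itemize}
\item[(a)] For every law of $M$, if $e^D\succeq0$, then $\UIZ=0$.
\item[(b)] Suppose that~\eqref{eq:dense} holds, as it does whenever $\Theta$ has a finite accumulation point. Then
\[ \UIZ=0\iff e^D\succeq0 . \]
\item[(c)] For each $0<\rho<1/\pi$ there is $r_0>0$, depending only on $\rho,\GY,\GZ$, with the following property. If $M\ge r_0$ is nonconstant and $N(r)\le\rho|D_q|r^q$ for all $r>0$, then
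\[ \UIZ=0\iff D_q>0 . \]
\end{itemize}
\end{theorem}

\begin{proof}
For (a), take $H_k=H$ in Lemma~\ref{lem:series}. For (b), if $\UIZ=0$, then Lemmas~\ref{lem:series} and~\ref{lem:unique} give $H=\phi\succeq0$. The converse is (a).

We turn to (c). If $D_q<0$, choose $r_0$ so that $H$ is strictly decreasing on $[r_0,\infty)$. A function $\phi\succeq0$ is nondecreasing, so it cannot equal $H$ at two points of $\Theta$. Lemma~\ref{lem:series} then gives $\UIZ>0$. If $D_q>0$ and $q=1$, part (a) applies.

It remains to treat $D_q>0$ and $q\ge2$. Put $\sigma=\pi\rho D_q<D_q$, so that $\Theta$ is $\sigma$-sparse, and take $\hat H_k=\sum_j\hat h_{k,j}x^j$ from Lemma~\ref{lem:signed}. All constants below, including $j_0$ and $n_0$, depend only on $\rho,\GY,\GZ$. In particular, they do not depend on $k$, $\Theta$ or $r_0$.

\emph{High-order coefficients.} Cauchy's estimate on the unit circle and~\eqref{eq:class} give $|\hat h_{k,j}|\le C_1$ for all $k,j$. For $j\ge1$ let $t_j$ be the largest root of $tD'(t)=j$, so that $t_j\to\infty$. By~\eqref{eq:saddle}, there is $j_0\ge1$ such that
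\begin{align*}
\hat h_{k,j}\ge\omega_j:=t_j^{-q-j}e^{D(t_j)}\qquad\text{for all }k\ge0,\ j\ge j_0 .
\end{align*}
Set $\omega_j=1$ for $j<j_0$.

\emph{Low-order coefficients.} Since $b_{k+1}/b_k\to0$, there is $n_0>j_0$ such that
\begin{align*}
\epsilon_n:=(C_1+1)\sum_{j<j_0}\frac{b_{n-j}}{b_{n-j_0}}\le\frac{\omega_{j_0}}2\qquad\text{for all }n\ge n_0 .
\end{align*}
For $k,j\ge0$ and $n=k+j$, define
\begin{align*}
p_{k,j}=\begin{cases}
a_n/(b_0+\dots+b_n)-\hat h_{k,j},& n<n_0,\\
C_1+1,& n\ge n_0,\ j<j_0,\\
-\epsilon_n,& n\ge n_0,\ j=j_0,\\
0,& n\ge n_0,\ j>j_0 .
\end{cases}
\end{align*}
The polynomials $p_k=\sum_jp_{k,j}x^j$ have degree less than $n_0$ and uniformly bounded coefficients. By~\eqref{eq:problem} we have $\sum_{k+j=n}b_k\hat h_{k,j}=a_n$. Hence, for a constant $c>0$,
\begin{align}\label{eq:repair}
\sum_{k+j=n}b_kp_{k,j}=0\quad\text{for all }n,\qquad\qquad \hat h_{k,j}+p_{k,j}\ge c\,\omega_j\quad\text{for all }k,j .
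\end{align}

\emph{The interpolants.} Define
\begin{align*}
H_k=\hat H_k+\psi p_k=(\hat H_k+p_k)+(\psi-1)p_k .
\end{align*}
These functions satisfy~\eqref{eq:problem}, because $\sum_kb_kx^kp_k=0$ and $\psi$ vanishes on $\Theta$. As $\Theta\subset[r_0,\infty)$,
\begin{align*}
\sum_{m\in\Theta}m^{-2q}=2q\int_{r_0}^\infty N(t)\,t^{-2q-1}dt\le\sigma r_0^{-q}.
\end{align*}
For complex numbers $\xi_i$ one has $|\prod_i(1-\xi_i)-1|\le(\sum_i|\xi_i|)\prod_i(1+|\xi_i|)$. Together with~\eqref{eq:product}, this yields
\begin{align*}
|(\psi(x)-1)p_k(x)|\le Cr_0^{-q}(1+r)^{2q+n_0}e^{\sigma r^q}.
\end{align*}
Apply Cauchy's estimate with $r=1$ if $j<j_0$, and with $r=t_j$ otherwise. Since $\sigma<D_q$, the function $(1+r)^{3q+n_0}e^{\sigma r^q-D(r)}$ is bounded, so the $j$th coefficient of $(\psi-1)p_k$ has modulus at most $C_2r_0^{-q}\omega_j$. Choose $r_0$ with $C_2r_0^{-q}\le c$. Then~\eqref{eq:repair} gives $H_k\succeq0$ for every $k$, and Lemma~\ref{lem:series} gives $\UIZ=0$.
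\end{proof}

Since $D\succeq0$ implies $e^D\succeq0$, part (a) contains~\eqref{eq:gmg}. The first corollary shows when the two conditions begin to differ.

\begin{corollary}\label{cor:degree}
If $q\le3$ and~\eqref{eq:dense} holds, then $\UIZ=0$ if and only if $D\succeq0$. For $d_1'=d_2'=4$, there is a nonempty open set of SNR parameters on which $D_2<0$ and yet $\UIZ=0$ for every law of $M$.
\end{corollary}
\begin{proof}
If $H\succeq0$, then $D_1=H'(0)\ge0$ and $\operatorname{Re}D(x)\le D(r)$. For $q\le3$, the choices $\theta=2\pi/3$ and $\theta=\pi$ give $D_1r+D_2r^2\ge0$ and $D_1r+D_3r^3\ge0$ for all $r>0$. Thus $D\succeq0$, and the first claim follows from Theorem~\ref{thm:main}(b).

For the second claim take $D=2x-x^2+3x^3+3x^4$, which up to its constant term is an example from~\cite[p.~32]{lo}. Then $H(0)=1$, $H'(0)=2$ and
\begin{align*}
H''=\big(D''+(D')^2\big)H=(2+10x+76x^2+12x^3+33x^4+216x^5+144x^6)\,H .
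\end{align*}
Induction on the coefficients gives $H\succeq0$. The argument survives small changes in $D_1,\dots,D_4$.
\end{proof}

The next corollary shows that the constant $1/\pi$ is optimal in both (b) and (c), for every system in which the two criteria disagree.

\begin{corollary}\label{cor:sharp}
Suppose that $D_q>0$ and that $e^D$ has a negative coefficient. Let $\Theta=\{(n/(\rho D_q))^{1/q}: n=n_1,n_1+1,\dots\}$ with $\rho>0$ and $n_1\ge1$. If $\rho>1/\pi$, then both UI terms are positive for every $n_1$. If $\rho<1/\pi$, then $\UIZ=0$ for all large $n_1$.
\end{corollary}
\begin{proof}
Here $N(r)/(D_qr^q)$ is at most $\rho$ and tends to $\rho$. Also $e^{-D}\not\succeq0$, since $e^{-D}$ is eventually decreasing. Apply Theorem~\ref{thm:main}(b) to both orderings of the sources when $\rho>1/\pi$, and Theorem~\ref{thm:main}(c) when $\rho<1/\pi$.
\end{proof}

\begin{corollary}\label{cor:integer}
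For every choice of the SNR parameters there is $r_0$ such that one of the two UI terms vanishes for every integer-valued message $M\ge r_0$.
\end{corollary}
\begin{proof}
The claim is trivial for constant $M$. If $D$ is linear or zero, then $e^D\succeq0$ or $e^{-D}\succeq0$. If $q\ge2$, order the sources so that $D_q>0$. For large $r_0$ we have $N(r)\le r\mathbf 1\{r\ge r_0\}\le D_qr^q/4$, so Theorem~\ref{thm:main}(c) applies with $\rho=1/4$.
\end{proof}

For example, let $\Y$ be bivariate with $\GY=x+x^2$, and let $\Z$ be scalar with $\GZ=2x$. Then $D=x^2-x$, and~\eqref{eq:gmg} applies in neither direction. For every continuous $M$ both sources have positive UI, unlike in the scalar Gaussian case~\cite{barrett}. For every integer-valued $M\ge r_0$, on the other hand, $\UIZ=0$.

\section{Unique Information in the Vector Poisson System}\label{sec:vector}
The criterion of Theorem~\ref{thm:main}(b) has a counterpart for $M\in[0,\infty)^{d_0}$. Let $A$ and $B$ be matrices with nonnegative entries, of sizes $s_1\times d_0$ and $s_2\times d_0$. Surjections $\iota_1:[d_1]\to[s_1]$ and $\iota_2:[d_2]\to[s_2]$ specify which entry of $AM$ drives each coordinate of $\Y$, and which entry of $BM$ drives each coordinate of $\Z$. Given $M=m$, the interaction $S$ has rate $\gamma^{\Y}_S\prod_{i\in S}(Am)_{\iota_1(i)}$ in $\Y$ and rate $\gamma^{\Z}_S\prod_{i\in S}(Bm)_{\iota_2(i)}$ in $\Z$. Put $\GY(\bu)=\sum_S\gamma_S^{\Y}\prod_{i\in S}u_{\iota_1(i)}$, and define $\GZ$ likewise. The system of Sec.~\ref{sec:def} is the case $A=B=(1)$.

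\begin{theorem}\label{thm:vector}
If there is a matrix $T$ with nonnegative entries such that
\begin{align}\label{eq:vector}
B=TA\qquad\text{and}\qquad\exp\big(\GY(\bu)-\GZ(T\bu)\big)\succeq0,
\end{align}
then $\UIZ=0$. The converse holds if $\Theta$ has nonempty interior and either $A$ has rank $s_1$ or $d_2'=1$.
\end{theorem}
\begin{proof}
Let $a_{\bn}$ and $b_{\bk}$ be the Taylor coefficients of $e^{\GY}$ and $e^{\GZ}$, which are positive. Summing the coordinates of $\Y$ over the fibers of $\iota_1$ gives a vector with p.m.f.\ $a_{\bn}(Am)^{\bn}e^{-\GY(Am)}$, and the law of $\Y$ given this vector does not depend on $m$ (Appendix~\ref{app:pmf}). The same holds for $\Z$. By Lemma~\ref{lem:kernel}, $\UIZ=0$ if and only if some stochastic matrix $K$ satisfies
\begin{align}\label{eq:veckernel}
\sum_{\bn}K(\bk|\bn)\,a_{\bn}(Am)^{\bn}=b_{\bk}(Bm)^{\bk}e^{\GY(Am)-\GZ(Bm)}\qquad\text{for all }\bk\text{ and all }m\in\Theta .
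\end{align}
Under~\eqref{eq:vector}, let $K(\bk|\bn)a_{\bn}$ be the coefficient of $\bu^{\bn}$ in $b_{\bk}(T\bu)^{\bk}e^{\GY(\bu)-\GZ(T\bu)}$. These series have nonnegative coefficients and sum over $\bk$ to $e^{\GY(\bu)}$, so $K$ is stochastic. Setting $\bu=Am$ gives~\eqref{eq:veckernel}.

Conversely, assume~\eqref{eq:veckernel}. Both sides are entire in $m$ and $\Theta$ has nonempty interior, so the identity holds on $\mathbb C^{d_0}$. Write $\be_i$ for the unit vectors and put $T_{ji}=K(\be_j|\be_i)a_{\be_i}/b_{\be_j}\ge0$. Comparing the terms linear in $m$ for $\bk=\be_j$ gives $B=TA$. If $A$ has rank $s_1$, then $\bu=Am$ ranges over $\mathbb C^{s_1}$, and the case $\bk=0$ reads $e^{\GY(\bu)-\GZ(T\bu)}=\sum_{\bn}K(0|\bn)a_{\bn}\bu^{\bn}\succeq0$. If $d_2'=1$, then $\GZ(T\bu)$ is linear, and its coefficient of $u_i$ is
\begin{align}\label{eq:lp}
\sum_jb_{\be_j}T_{ji}\le a_{\be_i}.
\end{align}
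Since $a_{\be_i}$ is the coefficient of $u_i$ in $\GY$, we get $\GY(\bu)-\GZ(T\bu)\succeq0$, and~\eqref{eq:vector} follows.
\end{proof}

Thus, if $\Theta$ has nonempty interior and the coordinates of $\Z$ are conditionally independent, zero UI is decided by a linear program: find a nonnegative $T$ that satisfies $B=TA$ and~\eqref{eq:lp} for all $i$.

\section{Discussion and Limitations}
Whether the Poisson system admits the closed form~\eqref{eq:closed} depends on the support of the message as well as on the channels. For dense supports it is decided by the Taylor coefficients of $e^D$, and for sparse supports far from the origin by the sign of one number. By Lemma~\ref{lem:kernel}, the same statements describe when one multivariate Poisson channel is a degraded version of another on a given input alphabet.

Theorem~\ref{thm:main} does not give an equivalence for every support. Only part (a) applies when the density equals $1/\pi$ or oscillates across it, or when a sparse support has points below $r_0$. Some lower bound on $M$ is needed in part (c): for $D=x^2-x$ the function $H$ decreases on $[0,1/2]$, so two support points in that interval force $\UIZ>0$. We have not computed $r_0$, and the value produced by the proof may be large.

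Two further questions remain. One is the converse in Theorem~\ref{thm:vector} when $A$ has dependent rows and $d_2'\ge2$. The other is the value of the UI terms when both are positive.

\appendices
\section{}
\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
\begin{proof}
If~\eqref{eq:kernel} holds, the law $P(M,\Y)K(\Z|\Y)$ lies in $\Delta_P$ and has $I(M;\Z|\Y)=0$.

Conversely, take $Q_i\in\Delta_P$ with $I_{Q_i}(M;\Z|\Y)\to0$, and let $K_i(\z|\y)$ be a version of $Q_i(\z|\y)$. The conditional mutual information is the relative entropy of $Q_i$ with respect to $P(M,\Y)K_i(\Z|\Y)$. By Pinsker's inequality, after summing out $\Y$,
\begin{align*}
\mathbb E\sum_{\z}\Big|P(\z|M)-\sum_{\y}P(\y|M)K_i(\z|\y)\Big|\to0 .
\end{align*}
Along a subsequence, $K_i$ converges entrywise to a matrix $K\ge0$ whose row sums are at most one. By dominated convergence, the identity in~\eqref{eq:kernel} holds for almost every $m$. Summing it over $\z$ and averaging over $m$ shows that each row with $P(\y)>0$ sums to one. The other rows can be replaced by any p.m.f. Finally, $m\mapsto P(\cdot|m)$ is continuous in $\ell^1$ by Scheff\'e's lemma. Both sides of~\eqref{eq:kernel} are therefore continuous, and they agree on all of $\Theta$.
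\end{proof}

\subsection{Proof of Lemma~\ref{lem:series}}\label{app:series}
\begin{proof}
Write $H_k=\sum_jh_{k,j}x^j$, with $h_{k,j}=0$ for $j<0$. For $|\y|=n$ and $|\z|=k$, put $K(\z|\y)=\beta_{\z}h_{k,n-k}/a_n\ge0$. By~\eqref{eq:pmf} and~\eqref{eq:problem}, each row of $K$ sums to $\sum_kb_kh_{k,n-k}/a_n=1$. For $m\in\Theta$,
\begin{align*}
\sum_{\y}P(\y|m)K(\z|\y)=\frac{\beta_{\z}}{F(m)}\sum_nh_{k,n-k}m^n=\frac{\beta_{\z}m^kH(m)}{F(m)}=P(\z|m).
\end{align*}
So $\UIZ=0$ by Lemma~\ref{lem:kernel}.

If $\UIZ=0$, take $K$ from Lemma~\ref{lem:kernel} and put $\phi(x)=\sum_{\y}K(0|\y)\alpha_{\y}x^{|\y|}$. The $n$th coefficient of $\phi$ lies in $[0,a_n]$, so $\phi$ is entire and $\phi\succeq0$. Since $\beta_0=1$, the case $\z=0$ of~\eqref{eq:kernel} says that $\phi/F=1/G$ on $\Theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:unique}}\label{app:unique}
We use Carleman's formula~\cite[Sec.~3.7]{titchmarsh}. Let $g\not\equiv0$ be holomorphic on a neighborhood of $\{\operatorname{Re}s\ge0,\ |s|\ge t_0\}$, where $t_0>0$, and let $\varrho_\nu e^{i\vartheta_\nu}$ be its zeros in that set. Then, as $R\to\infty$,
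\begin{align}\label{eq:carleman}
\sum_{t_0<\varrho_\nu\le R}\Big(\frac1{\varrho_\nu}-\frac{\varrho_\nu}{R^2}\Big)\cos\vartheta_\nu
&=\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|g(Re^{i\vartheta})|\cos\vartheta\,d\vartheta\nonumber\\
&\quad+\frac1{2\pi}\int_{t_0}^R\Big(\frac1{t^2}-\frac1{R^2}\Big)\log|g(it)g(-it)|\,dt+O(1).
\end{align}
As usual, zeros on the contour are allowed, by indenting it.

\begin{proof}
Suppose that $f=\phi-H$ is not identically zero. Then $\Theta$ has no finite accumulation point, and by~\eqref{eq:dense} it is a sequence $m_1<m_2<\cdots$ tending to infinity. Put $s_i=m_i^q$ and $n(t)=N(t^{1/q})$, and let $g(s)=f(s^{1/q})$ with the principal branch. Choose $\rho$ and $\lambda$ with
\begin{align*}
|D_q|<\lambda<\pi\rho<\pi\liminf_{t\to\infty}n(t)/t .
\end{align*}
Let $\Lambda(t)=\log\max_{|x|^q=t}|f(x)|$. On the circle $|x|=m_i$ we have $|\phi(x)|\le\phi(m_i)=H(m_i)$, so $\Lambda(s_i)\le\log2+\sum_j|D_j|m_i^j$. We can therefore fix $t_0=s_{i_0}>0$ such that $\Lambda(s_i)\le\lambda s_i$ for $i\ge i_0$, and $n(t)\ge\rho t$ for $t\ge t_0$.

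Let $\ell$ be the function on $[t_0,\infty)$ that satisfies $\ell(s_i)=s_i$ and is affine in $\log t$ on each $[s_i,s_{i+1}]$. By Hadamard's three-circles theorem, $\Lambda$ is convex in $\log t$, so $\Lambda\le\lambda\ell$. On $(s_i,s_{i+1})$ the function $n$ is constant, and hence at least $\rho s_{i+1}$. On that interval,
\begin{align*}
t\ell'(t)=\frac{s_{i+1}-s_i}{\log(s_{i+1}/s_i)}\le s_{i+1}\le\frac{n(t)}\rho .
\end{align*}
Let $R$ tend to infinity along the points $s_i$, and put $J(R)=\int_{t_0}^Rn(t)t^{-2}dt$, so that $J(R)\to\infty$. Since $\ell(t)/t=1$ at both endpoints, integration by parts gives
\begin{align*}
\int_{t_0}^R\frac{\ell(t)}{t^2}\,dt=\int_{t_0}^R\frac{\ell'(t)}t\,dt\le\frac{J(R)}\rho .
\end{align*}
The first term on the right of~\eqref{eq:carleman} is at most $2\lambda/\pi$. So the right side is at most $\frac{\lambda}{\pi\rho}J(R)+O(1)$. All terms on the left are nonnegative, and the zeros $s_i$ alone contribute at least
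\begin{align*}
\int_{(t_0,R]}\Big(\frac1t-\frac t{R^2}\Big)dn(t)=\int_{t_0}^Rn(t)\Big(\frac1{t^2}+\frac1{R^2}\Big)dt-O(1)\ge J(R)-O(1).
\end{align*}
Since $\lambda<\pi\rho$, this is a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:saddle}}\label{app:saddle}
\begin{proof}
Put $\nu^2=p^2U_pr^p$ and $\Phi(\theta)=U(re^{i\theta})-U(r)-in\theta$. Cauchy's formula and~\eqref{eq:class} give
\begin{align*}
f_nr^ne^{-U(r)}=\frac1{2\pi}\int_{p|\theta|\le\pi/4}e^{\Phi(\theta)}d\theta+O(e^{-c_0r}).
\end{align*}
We have $\Phi(0)=0$, and $\Phi'(0)=i(rU'(r)-n)$ is purely imaginary with modulus at most $2$. Also $\Phi''(\theta)=-\nu^2(e^{ip\theta}+O(1/r))$. For large $r$ it follows that $\operatorname{Re}\Phi(\theta)\le-\nu^2\theta^2/4$ on the range of integration. For fixed $t$, moreover, $\Phi(t/\nu)\to-t^2/2$ uniformly in $n$. By dominated convergence the integral equals $(1+o(1))\sqrt{2\pi}/\nu$, which proves~\eqref{eq:saddle}.

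Since $\GZ\succeq0$, we have $|G(x)|\le G(r)\exp(-\GZ'(0)\,r(1-\cos\theta))$, with $\GZ'(0)>0$. So $G$ belongs to a class $\mathcal A(\GZ;C_0,c_0)$, and~\eqref{eq:saddle} gives~\eqref{eq:bk} for large $r$. For bounded $r$, only finitely many $k$ occur, each $b_k$ is positive, and $r$ is bounded away from zero unless $k=0$. This proves~\eqref{eq:bk} for all $r$. Finally, at the radius with $r\GZ'(r)=k$, formula~\eqref{eq:saddle} gives $b_{k+1}/b_k=(1+o(1))/r\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signed}}\label{app:signed}
Write $\dbar=\partial/\partial\bar x$. We use H\"ormander's theorem~\cite[Thm.~4.4.2]{hbook} in one variable. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then the equation $\dbar u=g$ has a solution with
\begin{align}\label{eq:hormander}
\int|u|^2e^{-\varphi}(1+r^2)^{-2}\le\int|g|^2e^{-\varphi},
\end{align}
the integrals being with respect to area. If $g$ is smooth, then so is $u$, and $u$ is holomorphic on any open set where $g=0$.

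\begin{proof}
Constants $C$ depend only on $\sigma,\GY,\GZ$, and not on $\Theta$ or $k$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\emph{Step 1: a subharmonic weight.} Let $\kappa=\GY'(0)(1-\cos(\pi/q))>0$. Since $\GY\succeq0$,
\begin{align}\label{eq:gain}
|F(x)|\le F(r)e^{-\kappa r}=G(r)e^{D(r)-\kappa r}\qquad\text{for }q|\theta|\ge\pi .
\end{align}
As $q\ge2$, the polynomial $V_0(r)=D(r)-\kappa r-\sigma r^q$ has degree $q$ and leading coefficient $D_q-\sigma>0$. Choose $r_1>0$ such that $rV_0'(r)$ is positive and increasing on $[r_1,\infty)$, and put $V(r)=V_0(\max\{r,r_1\})$. Then $|V-V_0|\le C$. Also $V$ is convex and nondecreasing in $\log r$, so it is subharmonic as a function of $x$.

Let $v(x)=-r^q\cos q\theta$ for $q|\theta|\le\pi$, and $v(x)=r^q$ otherwise. The two pieces are subharmonic, and they agree together with their first derivatives on the rays $q|\theta|=\pi$. So $v$ is subharmonic on $\mathbb C\setminus\{0\}$. With $\psi$ from~\eqref{eq:psi}, put $w(0)=0$ and
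\begin{align*}
w(x)=\begin{cases}\log|\psi(x)|,& q|\theta|<\pi/2,\\ \max\{\log|\psi(x)|,\ \sigma v(x)\},& q|\theta|>\pi/4 .\end{cases}
\end{align*}
On the overlap we have $\operatorname{Re}x^{2q}\le0$, so every factor of $\psi$ has modulus at least one, while $v\le0$. The two definitions thus agree, and $w$ is subharmonic on $\mathbb C\setminus\{0\}$. At the origin $w$ is continuous, and it satisfies the sub-mean-value inequality because $w\ge\log|\psi|$ with equality at $0$. Hence $W=V+w$ is subharmonic on $\mathbb C$. From the definitions and $|\psi|\le e^{\sigma r^q}$,
\begin{align}
W&\le D(r)-\kappa r+C&&\text{everywhere},\label{eq:W1}\\
W&\ge V(r)&&\text{for }q|\theta|\ge\pi/2,\label{eq:W2}\\
W&\ge D(r)-\kappa r-C&&\text{for }q|\theta|\ge\pi .\label{eq:W3}
\end{align}

For $L\ge0$ define $\|f\|_L^2=\int|f|^2e^{-2W}(1+r^2)^{-L}$. We record three facts.
\begin{itemize}
\item[(F1)] If $g$ is smooth and $\|g\|_L<\infty$, then $\dbar u=g$ has a smooth solution with $\|u\|_{L+2}\le\|g\|_L$. This is~\eqref{eq:hormander} with $\varphi=2W+L\log(1+r^2)$.
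\item[(F2)] A continuous $f$ with $\|f\|_L<\infty$ vanishes on $\Theta$. Indeed, near a point of $\Theta$ we have $e^{-2W}=e^{-2V}|\psi|^{-2}$, which is not integrable there.
\item[(F3)] Let $\mathbb D_x$ be the disc of center $x$ and radius $(1+r)^{-q}$. The mean of $|f|$ over $\mathbb D_x$ is at most $C_L\|f\|_Le^{D(r)-\kappa r/2}$. Indeed, the right side of~\eqref{eq:W1} varies by $O(1)$ on $\mathbb D_x$, so the Cauchy--Schwarz inequality bounds the mean by $C_L\|f\|_L(1+r)^{q+L}e^{D(r)-\kappa r}$.
\end{itemize}

\emph{Step 2: one interpolant.} Let $\tau(x)=1-\chi(r-1)\,\chi(2q|\theta|/\pi-1)$. This function is smooth and has bounded gradient. It equals $1$ for $q|\theta|\le\pi/2$, and it equals $0$ when both $r\ge2$ and $q|\theta|\ge\pi$. For $\pi/2\le q|\theta|\le\pi$ we have $\operatorname{Re}x^q\le0$, and so by~\eqref{eq:W2},
\begin{align}\label{eq:Hsmall}
|H(x)|\le e^{C(1+r)^{q-1}}\le C(1+r)^{-2}e^{W(x)} .
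\end{align}
Outside this region, $\dbar\tau$ vanishes except where $r\le2$ and $q|\theta|\ge\pi$, and there $W\ge-C$. Hence $\|H\dbar\tau\|_0\le C$. By (F1) there is $u$ with $\dbar u=H\dbar\tau$ and $\|u\|_2\le C$. The function $\phi=\tau H-u$ is entire, and it equals $H$ on $\Theta$ by (F2). We claim that
\begin{align}\label{eq:phi}
\big|\phi(x)-H(x)\mathbf 1\{q|\theta|\le\pi/4\}\big|\le Ce^{D(r)-\kappa r/2}.
\end{align}
Note that $\phi(x)$ is the mean of $\tau H-u$ over $\mathbb D_x$, and that (F3) bounds the contribution of $u$. This proves~\eqref{eq:phi} for bounded $r$. If $r$ is large and $q|\theta|\le\pi/4$, then $\tau=1$ on $\mathbb D_x$, so the mean of $\tau H$ is $H(x)$. If $r$ is large and $q|\theta|>\pi/4$, then every $\xi\in\mathbb D_x$ with $\tau(\xi)\neq0$ has $\pi/8\le q|\arg\xi|\le\pi$. Thus $|\tau H|\le\exp(D_q\cos(\pi/8)r^q+Cr^{q-1})$ on $\mathbb D_x$, and~\eqref{eq:phi} follows.

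The choice $H_k=\phi$ violates the first identity in~\eqref{eq:problem} by the entire function
\begin{align*}
E=F-G\phi=(1-\tau)F+Gu .
\end{align*}
Where $\tau\ne1$ we have $|F(x)|\le CG(r)e^{W(x)}$. For $q|\theta|\le\pi$ this follows from~\eqref{eq:Hsmall} and $|G(x)|\le G(r)$. For $q|\theta|\ge\pi$ it follows from~\eqref{eq:gain} and~\eqref{eq:W3}. Therefore
\begin{align}\label{eq:E}
\big\|E(x)/G(|x|)\big\|_2\le C .
\end{align}

\emph{Step 3: distributing the error over $k$.} Write $d=d_2'$. Let $\chi_0=1$, and let $\chi_k(x)=\chi(r\GZ'(r)-k)$ for $k\ge1$. For $k\ge1$ the function $\chi_k$ vanishes near the origin. So the functions
\begin{align*}
f_k=\frac{(\chi_k-\chi_{k+1})E}{b_kx^k},\qquad g_k=\frac{E\,\dbar\chi_k}{b_kx^k}\qquad(k\ge0)
\end{align*}
are smooth on $\mathbb C$. Both vanish unless $k\le r\GZ'(r)\le k+2$, and $|\dbar\chi_k|\le C(1+r)^d$. By~\eqref{eq:bk}, both are bounded in modulus by $C(1+r)^{2d}|E(x)|/G(r)$. Hence~\eqref{eq:E} gives $\|f_k\|_{2d+2}+\|g_k\|_{2d+2}\le C$.

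By (F1) there are smooth $u_k$ with $\dbar u_k=g_k$ and $\|u_k\|_{2d+4}\le C$. Since $g_0=0$, we may take $u_0=0$. Put
\begin{align*}
\eta_k=f_k-u_k+\frac{b_{k+1}}{b_k}\,x\,u_{k+1}.
\end{align*}
As $\dbar f_k=g_k-(b_{k+1}/b_k)\,x\,g_{k+1}$, each $\eta_k$ is entire. The ratios $b_{k+1}/b_k$ are bounded by Lemma~\ref{lem:saddle}, so $\|\eta_k\|_{2d+5}\le C$. By (F2), (F3) and the mean value property,
\begin{align}\label{eq:eta}
\eta_k=0\ \text{ on }\Theta,\qquad|\eta_k(x)|\le Ce^{D(r)-\kappa r/2}.
\end{align}
For $n\ge1$ the following sum telescopes:
\begin{align*}
\sum_{k<n}b_kx^k\eta_k=(1-\chi_n)E+b_nx^nu_n .
\end{align*}
Near the origin, $\chi_n=0$ and $u_n$ is holomorphic. So the left side and $E$ have the same Taylor coefficients of order less than $n$. Thus $\sum_kb_kx^k\eta_k=E$ coefficient by coefficient.

The functions $\hat H_k=\phi+\eta_k$ equal $H$ on $\Theta$, and $\sum_kb_kx^k\hat H_k=G\phi+E=F$. By~\eqref{eq:phi} and~\eqref{eq:eta}, they satisfy~\eqref{eq:class} with $U=D$, $c_0=\kappa/2$ and a common $C_0$. Replacing $\hat H_k(x)$ by $\frac12\big(\hat H_k(x)+\overline{\hat H_k(\bar x)}\big)$ preserves these three properties and makes the coefficients real.
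\end{proof}

\section{}\label{app:pmf}
\subsubsection*{The p.m.f.\ of the Poisson System}
In the scalar system, the interaction $S$ adds the same Poisson count to each coordinate in $S$. By independence,
\begin{align*}
\mathbb E\big[\mathbf s^{\Y}\,\big|\,M=m\big]=\exp\Big(\sum_S\gamma_S^{\Y}m^{|S|}\Big(\prod_{i\in S}s_i-1\Big)\Big)=\frac1{F(m)}\exp\Big(\sum_S\gamma_S^{\Y}\prod_{i\in S}(ms_i)\Big).
\end{align*}
Define $\alpha_{\y}$ by $\sum_{\y}\alpha_{\y}\mathbf s^{\y}=\exp(\sum_S\gamma_S^{\Y}\prod_{i\in S}s_i)$. These numbers are positive because all $\gamma_S^{\Y}$, including those of the singletons, are positive. Comparing coefficients gives $P(\y|m)=\alpha_{\y}m^{|\y|}/F(m)$, and setting all $s_i=x$ gives $\sum_{|\y|=n}\alpha_{\y}=a_n$. The same argument applies to $\Z$, which proves~\eqref{eq:pmf}.

In the vector system, replace $ms_i$ by $(Am)_{\iota_1(i)}s_i$. This gives $P(\y|m)=\alpha_{\y}(Am)^{\bn}e^{-\GY(Am)}$, where $n_l=\sum_{i:\iota_1(i)=l}y_i$. Setting $s_i=u_{\iota_1(i)}$ shows that the $\alpha_{\y}$ with a given $\bn$ sum to $a_{\bn}$. So $\bn$ has the p.m.f.\ used in Sec.~\ref{sec:vector}, and the conditional probability of $\y$ given $\bn$ is $\alpha_{\y}/a_{\bn}$ for every $m$.

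\end{document}
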